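# Topological Interference Management beyond Linear Index Coding: A Polynomial Gain and an Exact Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological interference management (TIM) concerns interference networks whose transmitters know which links are present but not their coefficients. Jafar showed that index coding gives an outer bound for TIM and that the two problems coincide under linear schemes. He left open whether linear schemes suffice for TIM. We go beyond linear schemes in two ways, for channels that are constant in time and, in the wireless case, bounded away from zero on the links that are present.

First, for every $\epsilon>0$ and all sufficiently large $K$, we construct a $K$-user wireless interference channel whose symmetric degrees of freedom (DoF) exceed those of every vector linear scheme by a factor $K^{1/25-\epsilon}$. The largest gain of non-linear over linear TIM is therefore polynomial in the number of users. Receivers obtain this gain by locally decoding the interferers' Reed–Muller codewords.

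Second, every index coding problem reduces exactly to a TIM problem with one additional user, with no restriction on the codes. This holds for wireless networks and for wired networks over every finite field.

## 1 Introduction

The theory of TIM rests on its connection to index coding [1, Theorems 4.1 and 4.2]. Associate with a network the index coding problem [2] in which each destination holds, as antidotes, the messages of the sources it does not hear. Then

$$
\mathcal L_{\mathbb F}(\mathbf{IC})=\mathcal L_{\mathbb F}(\mathbf{TIM})\ \subseteq\ \mathcal C(\mathbf{TIM})\ \subseteq\ \mathcal C(\mathbf{IC}). \tag{1}
$$

Here $\mathcal C$ is the normalized capacity region (the DoF region of a wireless network), and $\mathcal L_{\mathbb F}$ is the region achieved by linear schemes over the field $\mathbb F$ of the network.

The only codes that (1) carries into an interference network are linear ones. How much is lost by using only these? Can non-linear index codes be carried over by some other route? This work addresses both questions.

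### 1.1 Example

Suppose an interferer holds bit strings $a,b$, and in three time slots sends the QAM points labeled $a$, $b$ and $a\oplus b$. Its codewords span all three complex dimensions, so no linear combiner can null them. A receiver that hears the first two slots cleanly can still compute the third point and subtract it, which frees that slot.

The transmitters need no channel knowledge for this, because the receiver never decodes a sum of interferers. A complex channel can thus benefit from a code in positive characteristic. The difficulty is to find a small topology on which no linear scheme, however it is organized, comes close to the same rate.

### 1.2 Relationship to Prior Work

In index coding, polynomial gaps are known against scalar linear codes [3] and against vector linear codes [4], and linear codes are insufficient even for multiple unicasts [5]. These results use an encoder that sees all messages. They do not transfer to the separate encoders of TIM, as noted in [1]; see also [6]. For chordal bipartite topologies, orthogonal access is already optimal [7].

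Our construction uses the standard local decoding of Reed–Muller codes [8]. Braverman and He [9] use locally decodable codes for a different separation, between coding and routing. Our bound on linear schemes builds on the scaling method for design matrices of Barak, Dvir, Wigderson and Yehudayoff [10], and on its block version by Dvir, Garg, Oliveira and Solymosi [11]. Precoders need not satisfy the well-spread hypothesis of [11], so we prove a version without it. The log-determinant argument behind that version follows Forster [12] and Bennett, Carbery, Christ and Tao [13].

Our reduction uses the duality between index codes and storage codes [14, 15]. Auxiliary messages play a related role in the groupcast-to-unicast reduction of [5].

## 2 Problem Statement

We use the model of [1], with one message per source.

**Channel:** Destination $i$ receives $y_i=\sum_j h_{ij}x_j+z_i$. It *hears* source $j$ if $h_{ij}\ne0$. This relation is the topology, and all nodes know it. In a *$K$-user interference channel*, destination $j$ desires only the message of source $j$.

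**Channel State Information:** The coefficients stay fixed during communication. Sources know none of their values, and a destination is given only its desired coefficient. A code must have vanishing error probability for all admissible coefficients.

**Wireless Networks:** Here $\mathbb F=\mathbb C$, the noise is Gaussian with unit variance, and each source has power $\mathsf{SNR}$. Every link that is present has $|h_{ij}|\ge\kappa$, for an arbitrary constant $\kappa\in(0,1]$ independent of $\mathsf{SNR}$. DoF are rates divided by $\log\mathsf{SNR}$, as $\mathsf{SNR}\to\infty$.

**Wired Networks:** Here $\mathbb F$ is finite, there is no noise, and links have arbitrary nonzero coefficients. Rates are divided by $\log|\mathbb F|$.

**Index Coding:** One encoder knows $W_1,\dots,W_K$ and broadcasts over a link of unit capacity. Destination $i$ desires $W_{\pi(i)}$ and knows the messages indexed by $\mathcal A_i$, where $\pi(i)\notin\mathcal A_i$. For a rate vector $R$, the broadcast rate needed is

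$$
\beta(R)=\min\{s\ge0: R\in s\,\mathcal C(\mathbf{IC})\}.
$$

Define $\beta_{\mathbb F}(R)$ in the same way from $\mathcal L_{\mathbb F}(\mathbf{IC})$. All regions are taken to be closed.

## 3 Rates and DoF achievable through Linear and Cancellation Schemes

**Linear Scheme:** A linear scheme of length $T$ assigns to source $j$ a subspace $V_j\subseteq\mathbb F^T$, the column space of its precoder. Destination $i$ has a linear combiner $U_i$. This map is injective on the desired subspace and zero on the subspace of every other source that $i$ hears. Source $j$ achieves rate (DoF) $\dim V_j/T$. This is the definition in [1], and $T$ is unrestricted.

**Cancellation Scheme:** A cancellation scheme has $N$ slots and a finite alphabet $\Sigma$. Source $j$ is active in a fixed set of slots, its *support*. It maps a message from a set $\mathcal M_j$ to one symbol for each such slot. Each destination performs three steps, on sets of slots fixed in advance.

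1. It reads slots in which exactly one source that it hears is active.
2. From these symbols it computes all interfering symbols in certain slots of its desired source, and subtracts them.
3. It determines its message from the desired symbols in those slots.

**Lemma 3.1.** *A cancellation scheme achieves rates (DoF) $\log|\mathcal M_j|/(N\log|\Sigma|)$, in the wireless network and in the wired network over every finite field.*

## 4 Results

The proofs of Lemma 3.1 and of the statements below are in Appendix B.

### 4.1 Optimal versus Linear: How large can the improvement be?

Let $\mathrm{DoF}_{\rm sym}$ be the symmetric DoF, and let $\mathrm{DoF}^{\rm lin}_{\rm sym}$ be its supremum over linear schemes of all lengths.

**Theorem 4.1.** *For every $\epsilon>0$ and every sufficiently large $K$, there is an explicit topology for a $K$-user wireless interference channel such that*

$$
\mathrm{DoF}_{\rm sym}\ \ge\ K^{1/25-\epsilon}\ \mathrm{DoF}^{\rm lin}_{\rm sym}.
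$$

*For infinitely many $K$, the same topology also has this ratio between its sum DoF and its linear sum DoF.*

Time division is linear and gives every user $1/K$, so the ratio never exceeds $K$. The best case improvement is thus $K^{\Theta(1)}$. In particular, the first inclusion in (1) can fail to be tight by a polynomial factor, even for multiple unicasts.

In the construction, each source sends a Reed–Muller codeword twice, once in *data slots* and once in *helper slots*. An interferer that collides with the desired signal does so in one data slot. The receiver recovers the colliding symbol from a few of that interferer's helper slots.

A linear scheme is under no obligation to respect these slots. The topology is chosen so that slots can nevertheless be recovered from any linear scheme, as vector spaces of small average dimension. The scheme then yields an approximate locally decodable code over $\mathbb C$ with the same decoding lines, and we show that such a code has small dimension.

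### 4.2 Index Coding as a Topological Interference Management Problem

Given an index coding problem, define its *extended network* as follows. It has a source for each of $W_1,\dots,W_K$, and a new source $0$. Destination $i$ hears all sources outside $\mathcal A_i$, including source $0$. A new destination hears only source $0$ and desires its message.

**Theorem 4.2.** *Consider the extended network of any index coding problem, either wireless or wired over any finite field. Let $R_0\ge0$ and $R=(R_1,\dots,R_K)\ge0$, with $\sum_{j=1}^K R_j\le1$. Then*

$$
(R_0,R)\in\mathcal C(\mathbf{TIM})\iff R_0+\beta(R)\le1,
$$

$$
(R_0,R)\in\mathcal L_{\mathbb F}(\mathbf{TIM})\iff R_0+\beta_{\mathbb F}(R)\le1.
$$

Since $\beta$ is homogeneous, this part of the TIM region determines the whole index coding capacity region. At the price of one user, the passage from index coding to TIM no longer requires linearity.

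**Corollary 4.3.** *In the wireless setting, and in the wired setting over any fixed finite field, the following is undecidable: given a topology and rational rates for all users but one, can the remaining user exceed a given rational rate? Moreover, there is one interference channel topology on which linear schemes fall short of the wired capacity region over every finite field.*

## 5 Discussion

Transmitters that know only the topology can gain a polynomial factor over all linear interference alignment. The gain comes from codebooks that let unintended receivers reconstruct small parts of a codeword.

Several limits should be kept in mind. We do not claim that the exponent $1/25$ is optimal, and the networks are far too large to be practical. The bound on linear schemes uses positivity over $\mathbb C$, so for wired networks we prove a strict separation but not a polynomial one. Finally, Theorem 4.2 relates an index coding problem to its extended network. It does not assert that the last inclusion in (1) is always an equality.

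# Appendix

## A Two Rank Inequalities over $\mathbb C$

**Lemma A.1.** *Let $(V_j)$ be finitely many subspaces of a complex vector space of dimension $T$, and let $\theta>0$. There are a subspace $V^*$ and numbers $a_{jj'}\ge0$ with the following properties, where $V_j^*=V_j\cap V^*$ and $a_j=\sum_{j'}a_{jj'}$.*

*(a) $\sum_j(\dim V_j-\dim V_j^*)\le T/\theta$.*

*(b) $\sum_ja_j=\dim V^*$, and $a_{jj'}\le\theta a_j$ for all $j,j'$.*

*(c) For every set $J$ of indices, $\ \dim V^*-\dim\sum_{j\notin J}V_j^*\le\sum_{j,j'\in J}a_{jj'}$.*

*Proof:* Among the subspaces $E$ that maximize $\theta\sum_j\dim(V_j\cap E)-\dim E$, let $V^*$ have least dimension. Comparison with the whole space gives (a). If $V^*=0$, take all $a_{jj'}=0$.

Otherwise identify $V^*$ with $\mathbb C^r$, and let the columns of $\mathbf C_j$ be a basis of $V_j^*$. For a nonzero subspace $E\subseteq\mathbb C^r$, comparison of $V^*$ with its proper subspace $E^\perp$ gives

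$$
\theta\sum_j\dim(\mathbf C_j^\dagger E)>\dim E. \tag{2}
$$

We claim that

$$
\Phi(\mathbf G)=\theta\sum_j\log\det(\mathbf I+\mathbf C_j^\dagger\mathbf G\mathbf C_j)-\log\det\mathbf G
$$

attains its minimum over positive definite matrices. Take a minimizing sequence, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Pass to a subsequence along which orthonormal eigenbases converge to $e_1,\dots,e_r$.

Let $I_j$ consist of those $i$ for which $\mathbf C_j^\dagger e_i$ is outside the span of the $\mathbf C_j^\dagger e_{i'}$ with $i'<i$. By the Cauchy–Binet formula, the $j$th determinant is a sum over subsets $I$. Each term is $\prod_{i\in I}\lambda_i$ times the Gram determinant of the images under $\mathbf C_j^\dagger$ of the eigenvectors indexed by $I$. For $I\subseteq I_j$, these Gram determinants have positive limits. Keeping only $I=\{i\in I_j:\lambda_i>1\}$ gives

$$
\Phi\ \ge\ \sum_i(\theta n_i-1)\log^+\lambda_i+\sum_i\log^+(1/\lambda_i)-O(1),
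$$

where $n_i=|\{j:i\in I_j\}|$ and $\log^+=\max(\log,0)$.

Apply (2) to the span of $e_1,\dots,e_i$. It shows that all partial sums $\sum_{i'\le i}(\theta n_{i'}-1)$ are at least some $\eta>0$. By summation by parts, the first sum in the display is at least $\eta\log^+\lambda_1$. Hence the eigenvalues stay in a compact subset of $(0,\infty)$, and the claim follows.

At a minimizer the gradient vanishes. This says that the matrices

$$
\Pi_j=\theta\,\mathbf G^{1/2}\mathbf C_j(\mathbf I+\mathbf C_j^\dagger\mathbf G\mathbf C_j)^{-1}\mathbf C_j^\dagger\mathbf G^{1/2}
$$

sum to $\mathbf I$. They satisfy $0\preceq\Pi_j\preceq\theta\mathbf I$, so $a_{jj'}=\operatorname{tr}(\Pi_j\Pi_{j'})$ is nonnegative and satisfies (b).

The range of $\Pi_j$ is $\mathbf G^{1/2}V_j^*$. Therefore $\sum_{j\in J}\Pi_j$ acts as the identity on the orthogonal complement of $\mathbf G^{1/2}\sum_{j\notin J}V_j^*$. The dimension of that complement is at most $\operatorname{tr}\big[(\sum_{j\in J}\Pi_j)^2\big]$, which is (c). ∎

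For the next lemma and for Section B.2, fix a prime $q$ and an integer $b\ge1$, and put

$$
D=q^b,\qquad m=2b+1,\qquad n=q^m=qD^2.
$$

Identify the field $\mathbb E=\mathrm{GF}(n)$ with $\mathrm{GF}(q)^m$ by choosing a basis. Let $\Delta$ be the set of the $D^2$ elements with first coordinate $1$. For $t\in\mathbb E$ and $\delta\in\Delta$, put

$$
\ell(t,\delta)=t+\mathrm{GF}(q)\,\delta,\qquad \ell^\circ(t,\delta)=\ell(t,\delta)\setminus\{t\}.
$$

Call the sets $\ell(t,\delta)$ *lines*. A line has $q$ points, each point is on $D^2$ lines, and two distinct lines share at most one point.

**Lemma A.2.** *Let $\xi_t,\upsilon_t$ $(t\in\mathbb E)$ be linear maps on a finite-dimensional complex vector space $X$, and let $\sigma=\sum_t(\operatorname{rank}\xi_t+\operatorname{rank}\upsilon_t)$. Let $\varepsilon(t,\delta)$ be the rank of $\xi_t$ restricted to $\bigcap_{s\in\ell^\circ(t,\delta)}\ker\upsilon_s$. Then*

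$$
\operatorname{rank}\,(\xi_t)_{t\in\mathbb E}\ \le\ \frac{2q\sigma}{D}+\frac1{D^2}\sum_{t,\delta}\varepsilon(t,\delta).
$$

*Proof:* Let $\Xi_t$ and $\Upsilon_t$ be the row spaces of $\xi_t$ and $\upsilon_t$, in the dual of $X$. We must bound $\dim\sum_t\Xi_t$.

The external direct sum $\bigoplus_t(\Xi_t\oplus\Upsilon_t)$ has dimension $\sigma$. Let $Z$ be the kernel of the map that adds all its components. Let $Z_\ell$ consist of the elements of $Z$ supported on the line $\ell$. Apply Lemma A.1 to the subspaces $Z_\ell\subseteq Z$ with $\theta=1/D$, obtaining $Z^*$. The losses $e_\ell=\dim Z_\ell-\dim Z_\ell^*$ satisfy $\sum_\ell e_\ell\le D\sigma$.

Let $E_t$ be the projection of $Z^*$ onto $\Xi_t\oplus\Upsilon_t$. This projection kills $Z_\ell^*$ whenever $t\notin\ell$. Apply (c) to the lines through $t$, sum over $t$, and use (b):

$$
\sum_t\dim E_t\le\sum_{\ell,\ell'}a_{\ell\ell'}\,|\ell\cap\ell'|\le(1+q/D)\dim Z^*.
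$$

The addition map kills $Z^*\subseteq\bigoplus_tE_t$. So the image of $\bigoplus_tE_t$ has dimension at most $q\sigma/D$. This image contains every $\Xi_t'=\{g\in\Xi_t:(g,0)\in E_t\}$.

Fix $t,\delta$ and let $\ell=\ell(t,\delta)$. The subspace $\Xi_t\cap\sum_{s\in\ell^\circ(t,\delta)}\Upsilon_s$ has codimension $\varepsilon(t,\delta)$ in $\Xi_t$. To each $g$ in this subspace we can assign, linearly, an element of $Z_\ell$ whose $t$th component is $(g,0)$. If that element lies in $Z_\ell^*$, then $g\in\Xi_t'$. Hence

$$
\dim\Xi_t-\dim\Xi_t'\le\varepsilon(t,\delta)+e_{\ell(t,\delta)}.
$$

Average over $\delta$ and sum over $t$. The last terms contribute $qD^{-2}\sum_\ell e_\ell\le q\sigma/D$. Adding $\dim\sum_t\Xi'_t\le q\sigma/D$ proves the lemma. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

Running $\nu$ copies of the scheme together gives a scheme with alphabet $\Sigma^\nu$ and message sets $\mathcal M_j^\nu$.

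In a wired network, one pilot per source reveals all incoming coefficients to each destination. Represent each element of $\Sigma^\nu$ by $\lceil\nu\log|\Sigma|/\log|\mathbb F|\rceil$ field symbols, and let $\nu\to\infty$.

In a wireless network with $K$ sources, map $\Sigma^\nu$ injectively into a square grid of spacing $\log\mathsf{SNR}$ inside the disk of radius $\sqrt{\mathsf{SNR}}$. This is possible with $\nu\log|\Sigma|=(1-o(1))\log\mathsf{SNR}$. Let each source in turn send $\lceil\sqrt B\rceil$ pilots, and then use the scheme $B$ times. The pilot overhead is negligible as $B\to\infty$.

With probability tending to one as $B\to\infty$, uniformly in the coefficients, all estimation errors are at most $1/(K\sqrt{\mathsf{SNR}})$. They then contribute at most $1$ in any slot. For large $\mathsf{SNR}$, all estimated link gains have magnitude at least $\kappa/2$.

In one use of the scheme, all nearest-point decisions at a destination are therefore correct if its $N$ noise samples have magnitude below $(\kappa/4)\log\mathsf{SNR}-1$. This event fails independently across uses, with a probability $\eta$ that does not depend on the coefficients or messages. Also $\eta\to0$ as $\mathsf{SNR}\to\infty$.

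By the Gilbert–Varshamov bound, for large $B$ there is an outer code over $\mathcal M_j^\nu$ that corrects $2\eta B$ errors and carries at least $(1-5\eta)\nu\log_2|\mathcal M_j|-1$ bits per use. Its error probability vanishes as $B\to\infty$. Letting $\mathsf{SNR}\to\infty$ gives the stated DoF. ∎

### B.2 Proof of Theorem 4.1

We use $q,b,D,m,n,\mathbb E,\Delta$ from Appendix A.

#### The network

**Code.** A message is an $m$-variate polynomial $f$ over $\mathrm{GF}(q)$ of total degree at most $q-2$. It is determined by its values on $\mathbb E$, and it consists of

$$
k=\binom{m+q-2}{m}\ge\frac{n}{2^m\,m!}
$$

symbols. Since $\sum_{a\in\mathrm{GF}(q)}a^e=0$ for $0\le e\le q-2$, we have

$$
f(t)=-\sum_{s\in\ell^\circ(t,\delta)}f(s). \tag{3}
$$

**Cell.** Fix an additive subgroup $\Lambda\subseteq\mathbb E$ of order $D$. A cell has $K_0=Dn^2$ users $x=(x_0,x_1,x_2)\in\Lambda\times\mathbb E\times\mathbb E$. Its *data slots* are indexed by $\mathbb E^2$. It also has a *helper slot* $[x,s]$ for each user $x$ and each $s\in\mathbb E$.

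For every $t\in\mathbb E$, user $x$ sends $f_x(t)$ in the data slot

$$
g(x,t)=(t,\ x_2-tx_1)
$$

and in the helper slot $[x,t]$. These $2n$ slots form its support $B(x)$.

For each $(t,\delta)$, partition the users into the cosets

$$
C(x,t,\delta)=\{x+\lambda(1,\delta,\delta t):\lambda\in\Lambda\},
$$

each of size $D$. The members of $C(x,t,\delta)$ other than $x$ are its *$(t,\delta)$-partners*. For a partner $x'$, the difference $x'-x$ determines $(t,\delta)$. Moreover, $g(x',t')=g(x,t')$ holds exactly when $\lambda\delta(t-t')=0$, that is, when $t'=t$.

The *listening set* $A(x)$ consists of the $n$ data slots of $x$, together with the slots $[x',s]$, $s\in\ell^\circ(t,\delta)$, for every $(t,\delta)$ and every $(t,\delta)$-partner $x'$. For such a partner,

$$
B(x')\cap A(x)=\{g(x,t)\}\cup\{[x',s]:s\in\ell^\circ(t,\delta)\}. \tag{4}
$$

**Translates.** Put $d=7b+4$. A cell has $n^2+Dn^3\le q^d$ slots. Identify them with a subset $P$ of the paraboloid $\{(a,\|a\|^2):a\in\{0,\dots,q-1\}^d\}$. Each $p=(a,\|a\|^2)\in P$ is the unique maximizer on $P$ of the linear function $\phi_p(v,z)=2\langle a,v\rangle-z$. Put

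$$
Q=\{0,\dots,q-1\}^d\times\{0,\dots,dq^2-1\},\qquad\Omega=Q+Q.
$$

Then $P\subseteq Q$, $\ |Q|=dq^{7b+6}$, and $|Q|\le|\Omega|\le2^{d+1}|Q|$.

**Frames.** Choose a prime $M$ with $|\Omega|\le M\le2|\Omega|$ and an injection $\iota:\Omega\to\mathrm{GF}(M)$. Choose also $\Gamma=\lceil M/D\rceil$ elements of $\mathrm{GF}(M)$, called slopes. Note that $4n^2\le\Gamma$ and $4n^2\le|Q|\le M$.

The network has the $N=|\Omega|M$ slots $\Omega\times\mathrm{GF}(M)$. A *frame* is a set

$$
w=\{(y,\ \alpha\,\iota(y)+\alpha'):y\in\Omega\},
$$

where $\alpha$ is a slope and $\alpha'\in\mathrm{GF}(M)$. Write $w(y)$ for its slot with first coordinate $y$. There are $M\Gamma$ frames, each slot lies in $\Gamma$ of them, and two distinct frames share at most one slot.

**Topology.** For every $u\in Q$ and every frame $w$, place a copy of the cell, with its slot $p$ at $w(u+p)$. A user of the network is a triple $j=(x,u,w)$, with support $B_j$ and listening set $A_j$ inherited from the cell. Destination $j$ hears exactly the following sources:

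- its own source;
- its partners in its own cell;
- every source whose support is disjoint from $A_j$.

For fixed $b$, the number of users is

$$
K(q)=K_0|Q|M\Gamma=\Theta(q^{25b+20}). \tag{5}
$$

#### Achievability

Of the sources that destination $j$ hears, only its own source and its partners are active on $A_j$. Each helper slot in $A_j$ therefore carries a single symbol. By (3) and (4), these symbols determine all interference in the data slots of $j$. After subtracting it, the destination has all values of its polynomial. By Lemma 3.1, every user simultaneously achieves the DoF value

$$
\frac kN\ \ge\ \frac{n}{2^{m+d+1}\,m!\;M|Q|}. \tag{6}
$$

#### The bound on linear schemes

Fix any linear scheme $(V_j,U_j)$ over $\mathbb C$, of any length $T$. We prove

$$
\frac1{K(q)}\sum_j\frac{\dim V_j}{T}\ \le\ \frac{15\,q\,n}{D\,M|Q|}. \tag{7}
$$

**Step 1: A frame sees few dimensions.** Apply Lemma A.1 to all the $V_j$ with $\theta=1/(4n^2K_0)$. For a frame $w$, let $Y_w$ be the sum of the $V_j^*$ over users whose supports miss $w$, and put $z_w=\dim(V^*/Y_w)$. Every destination in frame $w$ hears those users, so its combiner kills $Y_w$.

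A frame that meets both $B_j$ and $B_{j'}$ contains either a common slot or a pair of distinct slots, one from each support. There are thus at most $\Gamma|B_j\cap B_{j'}|+4n^2$ such frames. By (c),

$$
\sum_wz_w\le\sum_{j,j'}a_{jj'}\big(\Gamma|B_j\cap B_{j'}|+4n^2\big).
$$

Users of different frames have $|B_j\cap B_{j'}|\le1$. Within one frame, a slot belongs to at most $2nK_0$ supports, because $x$ and $p\in B(x)$ determine $u$. So the sum of $|B_j\cap B_{j'}|$ over all $j'$ in the frame of $j$ is at most $4n^2K_0=1/\theta$. By (b), $\sum_{j,j'}a_{jj'}|B_j\cap B_{j'}|\le2T$. As $4n^2\le\Gamma$, we obtain

$$
\frac1{M\Gamma}\sum_wz_w\le\frac{3T}{M}. \tag{8}
$$

**Step 2: Most of each signal space splits over its slots.** Put

$$
V'_{x,u,w}=V^*_{x,u,w}\cap\sum_{w'\ne w}V^*_{x,u,w'}.
$$

Fix $(x,u)$ and order the frames. The codimension of $V'_{x,u,w}$ in $V^*_{x,u,w}$ is at most the dimension that $V^*_{x,u,w}$ adds to its predecessors. So these codimensions sum to at most $T$. Together with (a), this gives

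$$
\frac1{K(q)}\sum_j(\dim V_j-\dim V_j')\le\frac{4n^2T}{|Q|M\Gamma}+\frac T{M\Gamma}\le\frac{2T}{M\Gamma}. \tag{9}
$$

For $y\in\Omega$, let $F^w_y$ be the sum of the $V^*_{j'}$ over users $j'$ of frames other than $w$ with $w(y)\in B_{j'}$. The support of such a user meets $w$ in no other slot. For every user $j$ of frame $w$, the topology therefore forces

$$
U_jF_y^w=0\quad\text{if }w(y)\notin A_j. \tag{10}
$$

The support of $(x,u,w')$ with $w'\ne w$ either misses $w$ or meets it at $w(u+p)$ for some $p\in B(x)$. Hence

$$
V'_{x,u,w}\subseteq Y_w+\sum_{p\in B(x)}F^w_{u+p}. \tag{11}
$$

**Step 3: A slot has small dimension as seen by a cell.** Let $U^{u,w}$ stack the combiners of all users of the cell $(u,w)$. For $p\in P$, put $H_p^{u,w}=U^{u,w}F^w_{u+p}$.

Fix $p$ and $w$. Consider the block matrix whose $(u,u')$ block is $U^{u,w}$ restricted to $F^w_{u'+p}$. It factors through $V^*/Y_w$, so its rank is at most $z_w$.

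By (10), the $(u,u')$ block vanishes unless $u'+p=u+p'$ for some $p'\in P$. If $u'\ne u$, then $p'\ne p$, and so $\phi_p(u')<\phi_p(u)$. Ordering $Q$ by $\phi_p$ thus makes the matrix block triangular, and $\sum_u\dim H_p^{u,w}\le z_w$. By (8), for every $p\in P$,

$$
\frac1{|Q|M\Gamma}\sum_{u,w}\dim H_p^{u,w}\ \le\ \tau:=\frac{3T}{M|Q|}. \tag{12}
$$

**Step 4: Partners force approximate local decoding.** Fix a cell and drop $u,w$ from the notation, writing $U$ for its stacked combiner. Let $\rho_x$ select the output of user $x$, so that $\rho_xU=U_x$. Define

$$
X_x=\Big\{(c_p)\in\bigoplus_{p\in B(x)}H_p:\ \sum_pc_p\in UV'_x\Big\}.
$$

By (11) and $UY_w=0$, every vector of $UV'_x$ arises as such a sum. On $X_x$ define

$$
\xi_t(c)=\rho_x\,c_{g(x,t)},\qquad\upsilon_s(c)=c_{[x,s]}.
$$

By (10), $\rho_xH_p=0$ for $p\notin A(x)$. The helper slots of $x$ are outside $A(x)$, so $\sum_t\xi_t(c)=\rho_x\sum_pc_p$. Since $U_x$ is injective on $V'_x$,

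$$
\operatorname{rank}\,(\xi_t)_{t\in\mathbb E}\ge\dim V'_x. \tag{13}
$$

The rank $\varepsilon_x(t,\delta)$ of Lemma A.2 equals $\dim\rho_xS_x(t,\delta)$, where

$$
S_x(t,\delta)=\{c_{g(x,t)}:\ c\in X_x,\ c_{[x,s]}=0\text{ for all }s\in\ell^\circ(t,\delta)\}.
$$

Let $x'$ be a $(t,\delta)$-partner of $x$. Take $c\in X_{x'}$ with $c_{[x',s]}=0$ for all $s\in\ell^\circ(t,\delta)$. Destination $x$ hears $x'$, so $\rho_x\sum_pc_p=0$. By (4), every component other than $c_{g(x,t)}$ is either zero or killed by $\rho_x$. Therefore $\rho_xS_{x'}(t,\delta)=0$.

Now let $x$ range over one coset of size $D$. The spaces $S_x(t,\delta)$ all lie in the same space $H_{g(x,t)}$, and each $\rho_x$ kills all of them except its own. So the numbers $\varepsilon_x(t,\delta)$ sum to at most $\dim H_{g(x,t)}$ over the coset. Summing over cosets,

$$
\sum_x\varepsilon_x(t,\delta)\le\frac1D\sum_x\dim H_{g(x,t)}. \tag{14}
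$$

**Step 5: Averaging.** Lemma A.2 and (13) give

$$
\dim V'_x\le\frac{2q}D\sum_{p\in B(x)}\dim H_p+\frac1{D^2}\sum_{t,\delta}\varepsilon_x(t,\delta).
$$

Average over all users of all cells. By (12) and (14), the mean of $\dim V'_j$ is at most $(4q+1)n\tau/D$. The loss in (9) satisfies

$$
\frac{2T}{M\Gamma}\le\frac{2TD}{M|Q|}\le D\tau\le\frac{n\tau}D.
$$

So the mean of $\dim V_j$ is at most $(4q+2)n\tau/D\le5qn\tau/D$. This is (7).

#### Choice of parameters

The ratio of (6) to (7) is at least $c_b\,q^{b-1}$, where $c_b>0$ depends only on $b$. Since (7) bounds the average over users, this ratio applies to both symmetric and sum DoF. Choose $b$ with

$$
\frac{b-1}{25b+20}>\frac1{25}-\epsilon.
$$

By (5), both claims hold for $K=K(q)$ and all large primes $q$.

For an arbitrary large $K$, Bertrand's postulate supplies a prime $q=\Theta(K^{1/(25b+20)})$ with $K(q)\le K$. Add $K-K(q)$ isolated users. The symmetric DoF value in (6) remains achievable, and (7) still bounds the linear symmetric DoF. ∎

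*Remark:* Partners have different values of $x_0$. Time sharing over the $D$ values of $x_0$, with uncoded symbols in the data slots, is a linear scheme with symmetric DoF $n/(DN)$. So (7) is tight on this network within a factor $O(q)$.

### B.3 Proof of Theorem 4.2

**Achievability.** Fix $\eta>0$. For large $N$ there is an index code with messages of $N_j=\lfloor NR_j\rfloor$ bits, at most $N(\beta(R)+\eta)$ broadcast bits, and error probability at most $1/2$. Among the message tuples decoded correctly by all destinations, let $\mathcal S$ be a largest set with a common broadcast value. Then

$$
\log_2|\mathcal S|\ge\sum_jN_j-N(\beta(R)+\eta)-1.
$$

On $\mathcal S$, coordinate $\pi(i)$ is a function of the coordinates in $\mathcal A_i$.

Take $N$ binary slots, containing disjoint blocks of sizes $N_1,\dots,N_K$. Source $j\ge1$ sends uncoded bits in block $j$. Source $0$ sends an element of $\mathcal S$, with coordinate $j$ in block $j$, and sends uncoded bits in the remaining slots.

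In the blocks indexed by $\mathcal A_i$, destination $i$ hears only source $0$. It computes what source $0$ sends in block $\pi(i)$, subtracts it, and reads its message. The new destination sees no interference. This is a cancellation scheme in which source $0$ has rate at least $1-\beta(R)-\eta-1/N$. Apply Lemma 3.1 and take limits.

**Converse.** By (1), an achievable $(R_0,R)$ lies in the capacity region of the index coding problem associated with the extended network. There the new destination knows $W=(W_1,\dots,W_K)$, and no destination knows $W_0$.

Take a code for that problem with an $N$-bit broadcast $X$, rates approaching $(R_0,R)$, and error probability at most $\eta$. Let $o(1)$ denote terms that vanish as $N\to\infty$ and $\eta\to0$. Fano's inequality gives $H(X|W)\ge I(W_0;X|W)\ge N(R_0-o(1))$. Hence

$$
I(W;X)\le N(1-R_0+o(1)).
$$

Give a pair of values of $(W,X)$ distortion $1$ if some original destination decodes it wrongly, and $0$ otherwise. The expected distortion is at most $\eta$. By the rate-distortion theorem, for large $B$, an encoder can describe $B$ independent copies of $W$ with $B(I(W;X)+\eta)$ bits so that the reconstructed broadcasts have average distortion at most $2\eta$.

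Each original destination now has estimates of its $B$ desired messages. By Fano's inequality, their conditional entropy given the estimates is $BN\cdot o(1)$. Slepian–Wolf coding over many repetitions removes the remaining errors at this additional cost per destination. The result is a reliable code for the original index coding problem. Taking limits gives $\beta(R)\le1-R_0$.

**Linear schemes.** In a linear scheme of length $T$, every original combiner kills $V_0$. Passing to $\mathbb F^T/V_0$ gives a linear index code of length $T-\dim V_0$ with the same numbers of streams. So $\beta_{\mathbb F}(R)\le1-R_0$. Conversely, by (1), a linear index code can be used while source $0$ is silent, and source $0$ can use the remaining time. ∎

### B.4 Proof of Corollary 4.3

We use [16, Theorem 9]. Given a single-unicast index coding problem and a positive integer $s$, it is undecidable whether the zero-error broadcast rate is less than $s$. This remains so under the promise that the vector linear broadcast rate equals $s$ over every finite field. By [17], the zero-error broadcast rate equals $\beta=\beta(1,\dots,1)$.

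In the extended network, put $R_j=1/K$ for $1\le j\le K$. By Theorem 4.2, the largest achievable $R_0$ is $1-\beta/K$. It exceeds $1-s/K$ exactly when $\beta<s$, which proves the first claim.

Some instance satisfying the promise has $\beta<s$, since otherwise the promise problem would be trivial. In its extended network, linear schemes over every finite field have $R_0\le1-s/K<1-\beta/K$. ∎

## References

[1] S. A. Jafar, "Topological interference management through index coding," arXiv:1301.3106.

[2] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *IEEE INFOCOM*, 1998.

[3] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, 2009.

[4] A. Blasiak, R. Kleinberg and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[5] H. Maleki, V. R. Cadambe and S. A. Jafar, "Index coding – an interference alignment perspective," arXiv:1205.1483.

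[6] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" arXiv:1303.7000.

[7] X. Yi, H. Sun, S. A. Jafar and D. Gesbert, "TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite," arXiv:1501.07870.

[8] S. Yekhanin, "Locally decodable codes," *Found. Trends Theor. Comput. Sci.*, 2012.

[9] M. Braverman and Z. He, "Undirected multicast network coding gaps via locally decodable codes," arXiv:2510.18737.

[10] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," *STOC*, 2011.

[11] Z. Dvir, A. Garg, R. Oliveira and J. Solymosi, "Rank bounds for design matrices with block entries and geometric applications," arXiv:1610.08923.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

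[13] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[14] A. Mazumdar, "Storage capacity of repairable networks," *IEEE Trans. Inf. Theory*, 2015.

[15] K. Shanmugam and A. G. Dimakis, "Bounding multiple unicasts through index coding and locally repairable codes," *IEEE ISIT*, 2014.

[16] R. Chen, "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[17] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" *Allerton Conference*, 2011.
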